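\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Aggregation of Arbitrary Estimators:\\ the Price of Competing with the Best Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian mean model, $M$ affine estimators can be aggregated so as to match the smallest of their realized losses up to a term of order $\sigma^2\log M$. We study the price of the same guarantee when nothing is assumed about the estimators. In dimension $n$ it is at most $10\sigma^2n^{3/4}\sqrt{\log M}$. Our main result is its exact limit: if $\log M/\sqrt n\to\eps$, the price divided by $\sigma^2n$ converges to a number $\Psi(\eps)$ given by a one-dimensional variational formula, and $\Psi(\eps)\sim(2/\pi)^{1/4}\sqrt\eps$ as $\eps\to0$. The lower bound rests on a recursive construction of priors with a phase transition of prescribed shape. We also prove that, for every $M\ge2$, the price is at least of order $\sigma^2\min\{n,(n\log M)^{2/3}\}$, in expectation and in deviation. Thus, even for two estimators, a sharp oracle inequality in deviation costs polynomially more than a sharp oracle inequality for the risk.
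\end{abstract}

\section{Introduction}

The Gaussian mean model consists of a single observation $Y\sim\cN(\mu,\sigma^2I_n)$, where $\mu\in\R^n$ is to be estimated and $\sigma$ is given. We take $\sigma=1$ in this introduction.

Let $\hat\mu_1,\dots,\hat\mu_M$ be estimators computed from $Y$. In model selection aggregation \cite{Nem00,Tsy03} one looks for an \emph{aggregate} $\tilde\mu$, computed from the same $Y$, that does almost as well as the best of them. The word ``best'' has two meanings. One may compete with the best \emph{risk} and ask that
\begin{equation}\label{EQ:risk}
\E\|\tilde\mu-\mu\|^2\le\min_j\E\|\hat\mu_j-\mu\|^2+\Delta\,.
\end{equation}
One may also compete with the best \emph{loss}, that is, with the estimator that is closest to $\mu$ on the data at hand. The requirement is then
\begin{equation}\label{EQ:loss}
\E\|\tilde\mu-\mu\|^2\le\E\min_j\|\hat\mu_j-\mu\|^2+\Delta\,,
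\end{equation}
or, in deviation,
\begin{equation}\label{EQ:dev}
\|\tilde\mu-\mu\|^2\le\min_j\|\hat\mu_j-\mu\|^2+\Delta\qquad\text{with probability at least }1-\delta\,.
\end{equation}

For affine estimators $\hat\mu_j=A_jY+b_j$ the distinction does not affect the rate. Leung and Barron \cite{LeuBar06} obtained \eqref{EQ:risk} with $\Delta$ of order $\log M$ for projections, and Dalalyan and Salmon \cite{DalSal12} did so for wider affine families. Both used exponential weights, which are suboptimal in deviation \cite{DaiRigZha12}. Dai, Rigollet, Xia and Zhang \cite{DRXZ14} proved \eqref{EQ:dev} for $Q$-aggregation, up to a term proportional to the trace of $A_j$. Bellec \cite{Bel18} removed that term. For matrices of bounded operator norm he proved \eqref{EQ:loss} and \eqref{EQ:dev} with $\Delta$ of order $\log M$ and $\log(M/\delta)$, the prices for deterministic vectors. Peng \cite{Pen26} studies other types of aggregation of affine estimators.

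The question behind these works, stated in \cite{Bel18}, is how much the dependence between the estimators and the data can cost. It remains to be answered outside the affine class. Baraud, Giraud and Huet \cite{BGH14} select among arbitrary estimators, with a leading constant larger than one and a remainder that depends on approximation by linear spaces. Bellec and Zhang \cite{BelZha21} treat Lipschitz estimators, with a remainder that is polynomial in $M$.

This paper studies \eqref{EQ:loss} and \eqref{EQ:dev} for arbitrary estimators. Let $\Delta(n,M)$ be the smallest remainder that can always be achieved in \eqref{EQ:loss}. We prove that
\begin{equation}\label{EQ:intro}
\frac{\Delta(n,M)}n\to\Psi(\eps)\quad\text{when}\quad\frac{\log M}{\sqrt n}\to\eps\,,
\qquad\text{and}\qquad
\Psi(\eps)\sim\Big(\frac2\pi\Big)^{1/4}\sqrt\eps\quad(\eps\to0)\,.
\end{equation}
For all $M\ge2$ and all large $n$ we also prove that
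\begin{equation}\label{EQ:intro2}
c\min\{n,(n\log M)^{2/3}\}\le\Delta(n,M)\le10\,n^{3/4}\sqrt{\log M}\,,
\end{equation}
with similar bounds in deviation. By contrast, \eqref{EQ:risk} can always be achieved with $\Delta$ of order $\sqrt n\log M$. So the passage from risk to deviation, which is free for affine estimators, costs a power of $n$ in general, whatever aggregate is used. By \eqref{EQ:intro}, the upper bound in \eqref{EQ:intro2} has the right order when $\log M$ is proportional to $\sqrt n$. For fixed $M$ we do not determine the exponent, which lies between $2/3$ and $3/4$.

Section~\ref{SEC:main} contains the oracle inequalities and the limit \eqref{EQ:intro}. Section~\ref{SEC:small} deals with small families and compares the two meanings of ``best''. The proofs are in the appendices.

\medskip
\noindent{\sc Notation:} We write $[M]=\{1,\dots,M\}$ and $x_+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean norm. The letter $Z$ denotes a standard normal variable and $\varphi$ its density. For $L\ge1$, $\T^d$ is the torus $(\R/L\mathbb Z)^d$. Densities on $\T^d$ are relative to the uniform probability measure, and $\bar x$ is the image in $\T^d$ of $x\in\R^d$.

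\section{Aggregation of arbitrary estimators}\label{SEC:main}

Write the model as
\begin{equation}\label{EQ:GMM}
Y=\mu+\sigma\xi\,,\qquad\xi\sim\cN(0,I_n)\,.
\end{equation}
An estimator is any Borel map from $\R^n$ to $\R^n$. An aggregate is an estimator, and it may be built with full knowledge of the maps $\hat\mu_1,\dots,\hat\mu_M$.

Let $\Delta(n,M)$ be the infimum of the $\Delta\ge0$ such that every family of $M$ estimators has an aggregate that satisfies \eqref{EQ:loss}, with remainder $\sigma^2\Delta$, for all $\mu\in\R^n$. Define $\Delta_\delta(n,M)$ in the same way from \eqref{EQ:dev}. By scaling, neither depends on $\sigma$.

\subsection{Sharp oracle inequalities}

\begin{theorem}\label{TH:upper}
Consider the model \eqref{EQ:GMM} and any $M\ge2$ estimators. There is an aggregate such that, for all $\mu\in\R^n$,
\[
\E\Big(\|\tilde\mu-\mu\|^2-\min_{j\in[M]}\|\hat\mu_j-\mu\|^2\Big)_+\le10\,\sigma^2n^{3/4}\sqrt{\log M}\,.
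\]
For every $\delta\in(0,1)$ there is also an aggregate such that, for all $\mu\in\R^n$, with probability at least $1-\delta$,
\[
\|\tilde\mu-\mu\|^2\le\min_{j\in[M]}\|\hat\mu_j-\mu\|^2+8\,\sigma^2n^{3/4}\sqrt{\frac1\delta\log\frac{M+1}\delta}\,.
\]
\end{theorem}

These aggregates come from a minimax argument, and we make no claim about computing them.

\subsection{The exact price}

For a nondecreasing function $Q:\R\to[0,1]$ and $\eps>0$, define
\begin{equation}\label{EQ:Psi}
\Gamma_{Q,\eps}(z)=\inf_{u>0}\frac1u\Big\{\int_0^u\big(Q(z+v)-Q(z)\big)\,dv+\sqrt2\,\eps\Big\}\,,
\qquad
\Psi(\eps)=\sup_Q\E\,\Gamma_{Q,\eps}(Z)\,.
\end{equation}
Letting $u\to\infty$ shows that $0\le\Gamma_{Q,\eps}\le1-Q$. The following theorem is the main result of the paper.

\begin{theorem}\label{TH:main}
If $\log M_n/\sqrt n\to\eps\in(0,\infty)$, then
\[
\lim_{n\to\infty}\frac{\Delta(n,M_n)}n=\Psi(\eps)\,.
\]
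Moreover, $\Psi(\eps)\sim(2/\pi)^{1/4}\sqrt\eps$ as $\eps\to0$, and $\Psi(\eps)\to1$ as $\eps\to\infty$.
\end{theorem}

The square-root law also holds in deviation.

\begin{corollary}\label{COR:dev}
There are numerical constants $c,C,\delta_0>0$ such that, if $\log M_n/\sqrt n\to\eps\in(0,1]$, then for all large $n$,
\[
c\,n^{3/4}\sqrt{\log M_n}\le\Delta_{\delta_0}(n,M_n)\le C\,n^{3/4}\sqrt{\log M_n}\,.
\]
\end{corollary}

Formula \eqref{EQ:Psi} can be read as follows. Take $\sigma=1$, put a prior on $\mu$, and let
\begin{equation}\label{EQ:Zn}
Z_n=\frac{n-\|\xi\|^2}{\sqrt{2n}}
\end{equation}
measure how mild the noise is. Given $Z_n=z$, the posterior mean has average loss about $n(1-Q(z))$, for some nondecreasing profile $Q$. A list of $M$ estimators can gain at most $n\Gamma_{Q,\eps}(z)$ over it.

The difficulty lies in the converse. A prior that is uniform on a random codebook has an all-or-nothing transition \cite{NilZad20}, so that $Q$ is a single step. This yields a price of order only $\eps n$. To reach $\sqrt\eps\,n$ one needs a gradual transition inside the same narrow window. Superposition codes \cite{Cov72} have many steps, but each step has its own random threshold, and the steps merge into a few large ones. We therefore construct nested priors whose log-likelihoods are all, up to a small error, affine functions of the single variable $\|\xi\|^2$ (Lemma~\ref{LEM:chain}). Their thresholds move together and can be placed at will. The construction repeatedly groups coordinates into larger blocks and makes a small fraction of the blocks undecodable.

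\section{Aggregation of a few estimators}\label{SEC:small}

\subsection{A lower bound for every $M$}

Theorem~\ref{TH:main} concerns large families. The price is already polynomial in $n$ for two estimators.

\begin{theorem}\label{TH:small}
There are numerical constants $c,\delta_0,n_0>0$ such that, for all $n\ge n_0$ and $M\ge2$,
\[
\min\{\Delta(n,M),\Delta_{\delta_0}(n,M)\}\ge c\min\{n,(n\log M)^{2/3}\}\,.
\]
\end{theorem}

For $M=2$ the exponent arises as follows. In a block of $d$ coordinates, a suitable prior leaves the posterior undecided between two answers at squared distance of order $d$, with probability of order $d^{-1/2}$. Among $\sqrt d$ independent blocks, one is undecided with constant probability. This uses $n=d^{3/2}$ coordinates.

\subsection{Best risk and best loss}

For comparison, Lemma~\ref{LEM:risk} shows that \eqref{EQ:risk} can always be achieved with a remainder of order $\sigma^2\sqrt n\log M$. Table~\ref{TAB} collects the bounds. For fixed $M$, competing with the best loss is more expensive by a factor of order at least $n^{1/6}$. For $\log M=\eps\sqrt n$, it is more expensive by a factor of order at least $\eps^{-1/2}$.

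\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Estimators & Best risk \eqref{EQ:risk} & Best loss \eqref{EQ:loss}, \eqref{EQ:dev}\\
\hline\hline
Affine, bounded operator norm \cite{Bel18} & $\log M$ & $\log M$\\
Arbitrary, $M$ fixed & at most $n^{1/2}$ & between $n^{2/3}$ and $n^{3/4}$\\
Arbitrary, $\log M=\eps\sqrt n$, $\eps\le1$ fixed & at most $\eps n$ & $\sqrt\eps\,n$\\
\hline
\end{tabular}
\caption{Order of the price of aggregation for $\sigma=1$, large $n$ and a small constant $\delta$.}\label{TAB}
\end{table}

\appendix

\section{Proofs of the main theorems}

From now on $\sigma=1$. When $\mu$ is drawn from a prior, independently of $\xi$, we write
\[
m=\E[\mu\,|\,Y]\,,\qquad\ell_0=\|m-\mu\|^2\,,\qquad\ell_*=\min_{j\in[M]}\|\hat\mu_j-\mu\|^2\,,\qquad G=(\ell_0-\ell_*)_+\,.
\]
No aggregate has smaller Bayes risk than $m$, so every prior and every family satisfy
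\begin{equation}\label{EQ:bayes}
\Delta(n,M)\ge\E\ell_0-\E\ell_*\,.
\end{equation}

Both upper bounds compare $G$ with the gain from a little more data. Let $W$ be an independent Brownian motion in $\R^n$, and set
\[
D_s=s\mu+W_s\,,\qquad m_s=\E[\mu\,|\,Y,(D_t)_{t\le s}]\,,\qquad\ell_s=\|m_s-\mu\|^2\,.
\]
By sufficiency, $m_s$ is a function of $Y_s=(Y+D_s)/(1+s)$, whose law given $\mu$ is $\cN(\mu,I_n/(1+s))$. The next lemma is a conditional form of the classical link between information and filtering error \cite{Dun70}.

\begin{lemma}\label{LEM:key}
Assume that the prior has compact support, and fix $M\ge1$, $w>0$ and $\alpha\in(0,1]$. There is a random variable $\Lambda>0$ with $\E\Lambda\le1+\alpha$ such that
\begin{equation}\label{EQ:key}
\Big(G-\frac2w\log\frac M\alpha\Big)_+\le\E\Big[\ell_0-\frac1w\int_0^w\ell_s\,ds+\frac2w\log\Lambda\ \Big|\ \mu,Y\Big]\,.
\end{equation}
Moreover,
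\begin{align}
\E\Big(G-\frac2w\log\frac M\alpha\Big)_+&\le\frac72\,n^{3/2}w+\frac{2\alpha}w\,,\label{EQ:tail}\\
\E G&\le2\sqrt7\,n^{3/4}\sqrt{\log(eM)}\,.\label{EQ:mean}
\end{align}
\end{lemma}

\begin{proof}
The innovation $I_s=D_s-\int_0^sm_t\,dt$ is a Brownian motion for the filtration generated by $Y$ and $D$. Put $\hat\mu_0=m$ and, for $0\le j\le M$,
\begin{align*}
\log\Lambda_j&=\int_0^w\langle\hat\mu_j-m_s,dI_s\rangle-\frac12\int_0^w\|\hat\mu_j-m_s\|^2ds\\
&=\int_0^w\langle\hat\mu_j-m_s,dW_s\rangle+\frac12\int_0^w\ell_s\,ds-\frac w2\|\hat\mu_j-\mu\|^2\,.
\end{align*}
The first line shows that $\E\Lambda_j\le1$. Given $(\mu,Y)$, the stochastic integral in the second line has a bounded integrand, hence mean zero. Set $\Lambda=\Lambda_0+(\alpha/M)\sum_{j\in[M]}\Lambda_j$. Since $\Lambda\ge\Lambda_0$, the right-hand side of \eqref{EQ:key} is nonnegative. Since $\Lambda\ge(\alpha/M)\Lambda_j$, it is at least $\ell_0-\|\hat\mu_j-\mu\|^2-(2/w)\log(M/\alpha)$ for each $j\in[M]$. This proves \eqref{EQ:key}.

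We next show that $\E\ell_0-\E\ell_s\le7n^{3/2}s$. As $\E\ell_0\le n$, we may assume that $ns^2\le1/4$. The density of the law of $(\mu,Y)$ relative to that of $(\mu,Y_s)$ then has variance $(1-s^2)^{-n/2}-1\le ns^2$. Since $m_s-\mu$ is the noise $Y_s-\mu$ minus its conditional mean,
\[
\E\ell_s^2\le16\,\E\|\xi\|^4\le48n^2\,.
\]
Apply to $Y$ the function that maps $Y_s$ to $m_s$. By the Cauchy--Schwarz inequality, the resulting estimator has Bayes risk at most $\E\ell_s+7n^{3/2}s$, and this risk is at least $\E\ell_0$.

Taking expectations in \eqref{EQ:key} and using $\E\log\Lambda\le\alpha$ gives \eqref{EQ:tail}. For \eqref{EQ:mean}, take $\alpha=1$ and optimize over $w$.
\end{proof}

The case $M=1$ of \eqref{EQ:mean} says that every estimator $a$ satisfies
\begin{equation}\label{EQ:single}
\E\big(\ell_0-\|a(Y)-\mu\|^2\big)_+\le6n^{3/4}\,.
\end{equation}

\subsection{Proof of Theorem~\ref{TH:upper}}

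Add the estimator $Y$ to the family, so that $\ell_*\le\|Y-\mu\|^2$. The first claim follows from \eqref{EQ:mean} and Lemma~\ref{LEM:minimax}, because $28\log(e(M+1))\le100\log M$ for $M\ge2$.

For the second, let $\lambda=\log((M+1)/\delta)\ge1$ and $t=n^{3/4}\sqrt{\lambda/\delta}$. With $\alpha=\delta$ and $w=\lambda/t$, inequality \eqref{EQ:tail} gives $\E(G-2t)_+\le6\delta t$. By Lemma~\ref{LEM:minimax}, some aggregate satisfies $\E(\|\tilde\mu-\mu\|^2-\ell_*-2t)_+\le6\delta t$ for every $\mu$. Markov's inequality completes the proof.

\subsection{Proof of Theorem~\ref{TH:main}}

Write $M=M_n$ and $b=\sqrt2\,\eps$, and recall $Z_n$ from \eqref{EQ:Zn}.

\medskip
\noindent{\sc Upper bound.} Adding $Y$ to the family does not change $\eps$. By Lemma~\ref{LEM:minimax}, it is therefore enough to prove that $\limsup\E G/n\le\Psi(\eps)$ for every sequence of finitely supported priors and of families. We pass to a subsequence along which $\E G/n$ converges to its upper limit.

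By \eqref{EQ:single} with $a(Y)=Y$, we have $\E(G-n)_+\le\E(\ell_0-n)_+=o(n)$. Define
\[
r_n(z)=\E\big[\min(\ell_0/n,1)\,\big|\,Z_n=z\big]\,,\qquad g_n(z)=\E\big[\min(G/n,1)\,\big|\,Z_n=z\big]\,,
\]
with value $0$ outside the range of $Z_n$. Along a further subsequence, $r_n$ and $g_n$ converge weak-$*$ in $L^\infty(\R)$ to functions $r$ and $g$ with values in $[0,1]$. Since $Z_n$ converges to $Z$ in total variation, $\E G/n\to\E g(Z)$.

Fix a Lipschitz function $h:\R\to[0,1]$ and $v\ge0$, and let $s=v\sqrt{2/n}$. We claim that
\begin{equation}\label{EQ:shift}
\liminf\frac1n\,\E[h(Z_n)\ell_s]\ge\E[h(Z)r(Z+v)]\,.
\end{equation}
Write $m_s=a(Y_s)$ and $m=m(Y)$. The function
\[
(\mu,y)\mapsto\Big(\min\big(\|m(y)-\mu\|^2/n,\,1\big)-\|a(y)-\mu\|^2/n\Big)_+
\]
takes values in $[0,1]$, and its mean at $(\mu,Y)$ tends to zero by \eqref{EQ:single}. The law of $(\mu,Y_s)$ has a density relative to that of $(\mu,Y)$, with second moment $((1+s)^2/(1+2s))^{n/2}\le e^{v^2}$. Hence the mean at $(\mu,Y_s)$ tends to zero too, and
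\[
\frac1n\,\E[h(Z_n)\ell_s]\ge\E\big[h(Z_n)\min\big(\|m(Y_s)-\mu\|^2/n,\,1\big)\big]-o(1)\,.
\]
Let $Z_n'=(n-\|Y_s-\mu\|^2)/\sqrt{2n}$. Expanding $Y_s-\mu=(\xi+W_s)/(1+s)$ shows that $Z_n'-Z_n\to v$ in probability. The law of $Z_n'$ converges to $\cN(v,1)$ in total variation. By rotation invariance of the noise, the law of $(\mu,Y_s)$ given $Z_n'=z$ is that of $(\mu,Y)$ given $Z_n=z$. The last expectation is thus $\E[h(Z_n'-v)r_n(Z_n')]+o(1)$, which proves \eqref{EQ:shift}.

Now take $\alpha=1$ and $w=u\sqrt{2/n}$ in \eqref{EQ:key}, multiply by $h(Z_n)/n$ and take expectations. We have $2\log M/(wn)\to b/u$ and $\E[h(Z_n)\log\Lambda]\le\E\Lambda\le2$. Apply \eqref{EQ:shift} and Fatou's lemma to the integral over $s$. Since $h$ is arbitrary, we obtain for almost every $z$
\begin{equation}\label{EQ:limit}
\Big(g(z)-\frac bu\Big)_+\le r(z)-\frac1u\int_0^ur(z+v)\,dv\,.
\end{equation}
This holds simultaneously for all rational $u>0$, and so for all $u>0$.

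Let $R$ be a primitive of $r$. The right-hand side of \eqref{EQ:limit} is nonnegative, so for each $y$ the slope $z\mapsto(R(y)-R(z))/(y-z)$ has a nonpositive derivative almost everywhere on $(-\infty,y)$. This slope is locally absolutely continuous, hence nonincreasing, and $R$ is concave. Thus $1-r$ agrees almost everywhere with a nondecreasing $Q$, and \eqref{EQ:limit} gives $g\le\Gamma_{Q,\eps}$ almost everywhere. Therefore $\E g(Z)\le\Psi(\eps)$.

\medskip
\noindent{\sc Lower bound.} We use the random trees of Appendix~\ref{SEC:chain}.

\smallskip
\emph{Step 1: the profile.} Fix $K\ge2$, real numbers $z_1<\dots<z_K$ and $\eps'\in(0,\eps)$. Put $b'=\sqrt2\,\eps'$ and
\[
Q(z)=\frac1K\sum_{l=1}^K\1(z_l<z)\,,\qquad F_j(z)=\frac1K\sum_{l=1}^j(z-z_l)\,,\qquad F=\max_{0\le j\le K}F_j\,.
\]
Then $F'=Q$ almost everywhere, so $\E[ZF(Z)]=\E Q(Z)$. Let $j(z)$ be the largest $j$ such that $F(z)-F_j(z)<b'$. We claim that
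\begin{equation}\label{EQ:dual}
\frac{j(z)}K-Q(z)\ge\Gamma_{Q,\eps'}(z)-\frac1K\,.
\end{equation}
This is clear if $j(z)=K$. Otherwise let $j=j(z)+1$. Since $F(z)=F_{KQ(z)}(z)$ and $F(z)-F_j(z)\ge b'$, we have $j>KQ(z)$ and $u=z_j-z>0$. A direct computation gives
\[
\int_0^u\big(Q(z+v)-Q(z)\big)dv=u\Big(\frac jK-Q(z)\Big)-\big(F(z)-F_j(z)\big)\le u\Big(\frac jK-Q(z)\Big)-b'\,,
\]
which proves \eqref{EQ:dual}.

\smallskip
\emph{Step 2: the prior on the torus.} Fix $0<\eta<1/(8K^2)$, and take the chain on $\T^d$ given by Lemma~\ref{LEM:chain}. Assume that $n=Bd$ with $B\to\infty$. For other $n$, set the remaining coordinates of $\mu$ and of all estimators to zero.

Form a chain on $\T^n$ from $B$ independent copies. Write $p_j$ for its densities and $\Psi_j$ for its log-likelihoods, so that $\Psi_j$ is a sum of $B$ independent copies of $\psi_j$. By Lemma~\ref{LEM:chain},
\begin{equation}\label{EQ:zeta}
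\Psi_j-\E\Psi_j=\sqrt{n/2}\,\Big(\frac jKZ_n+\zeta_j\Big)\,,\qquad\E\zeta_j^2\le2\eta\,,\qquad\zeta_0=0\,.
\end{equation}
Put $\zeta=\max_j|\zeta_j|$, so that $\E\zeta^2\le2K\eta$.

The number $\E(\psi_j-\psi_{j-1})$ is the mutual information between $V_j$ and $X_{j-1}$. It can vanish only if $\psi_j=\psi_{j-1}$ almost surely, which \eqref{EQ:zeta} excludes because $2\sqrt{2\eta}<1/K$. Hence the integers
\[
N_j=\Big\lceil\exp\big(\E(\Psi_j-\Psi_{j-1})+\sqrt{n/2}\,z_j/K\big)\Big\rceil
\]
tend to infinity. Consider the random tree with these branching numbers and the observation $\bar Y=U_K+\bar\xi$. By construction,
\begin{equation}\label{EQ:land}
\frac{\Psi_j-R_j}{\sqrt{n/2}}=F_j(Z_n)+\zeta_j+o(1)\,,
\end{equation}
where the $o(1)$ is deterministic. In the next two steps, expectations include the randomness of the tree, which is known to all estimators.

\smallskip
\emph{Step 3: the Bayes risk.} Let $p$ be the density of $\bar Y$ given the tree. Lemma~\ref{LEM:stein}, then Lemma~\ref{LEM:tree} and \eqref{EQ:land}, give
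\begin{equation}\label{EQ:step3}
\frac1n\,\E\big\|\xi-\E[\xi\,|\,\bar Y,\text{tree}]\big\|^2=1-\E\Big[Z_n\frac{\log p(\bar Y)}{\sqrt{n/2}}\Big]\ge1-\E Q(Z)-\sqrt{2K\eta}-o(1)\,.
\end{equation}
Here we used that $F$ is Lipschitz and $Z_n^2$ is uniformly integrable.

\smallskip
\emph{Step 4: the estimators.} At each depth $j\in\{0,\dots,K\}$, keep the $\lfloor M/(K+1)\rfloor$ nodes $u$ with the largest values of $p_j(\bar Y-u)$, or all nodes if there are fewer. Each node that is kept proposes
\[
Y+\nabla\log p_j(\bar Y-u)\,.
\]
Indexing the proposals by depth and rank defines at most $M$ estimators. For a given tree, their losses are functions of $(\xi,\bar Y)$. The root proposes $Y$, with loss $\|\xi\|^2$.

The loss of the proposal of the true ancestor $U_j$ is a sum of $B$ independent copies of a fixed integrable variable. By Lemma~\ref{LEM:stein} and \eqref{EQ:zeta}, its mean is at most $n(1-j/K+\sqrt{2\eta})$. By the law of large numbers, it differs from its mean by $o(n)$ in $L^1$. The same is true of $\|\xi\|^2$.

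On the event $\{\zeta\le(b-b')/4\}$, by \eqref{EQ:land}, the depth $j=j(Z_n)$ satisfies
\[
S-(\Psi_j-R_j)\le\Big(\frac{\eps+\eps'}2+o(1)\Big)\sqrt n\,,\qquad\text{where }S=\max_i(\Psi_i-R_i)\,.
\]
The rank of $U_j$ at its depth is at most $e^{-\Psi_j}\sum_up_j(\bar Y-u)$. By \eqref{EQ:first}, the conditional mean of this quantity is at most $(K+1)\exp(S-\Psi_j+R_j)$, which is $o(M)$ on the event above. Thus $U_{j(Z_n)}$ is kept, except with probability at most $32K\eta/(b-b')^2+o(1)$. When it is not kept, we bound $\ell_*$ by $\|\xi\|^2$. This yields
\begin{equation}\label{EQ:step4}
\frac{\E\ell_*}n\le1-\frac{\E j(Z)}K+\sqrt{2\eta}+\frac{32K\eta}{(b-b')^2}+o(1)\,.
\end{equation}

\smallskip
\emph{Step 5: return to $\R^n$.} Fix a tree for which the Bayes risk minus $\E\ell_*$ is at least its average over trees. Represent $U_K$ in $[0,L)^n$ and let $\mu=U_K+L\kappa$, where $\kappa$ is independent and uniform on $\{0,\dots,k-1\}^n$. This prior is finitely supported. The law of $(\xi,\bar Y)$, and hence that of $\ell_*$, does not depend on $k$.

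The law of $\xi$ given $Y$ is its law given $\bar Y$, restricted to $\{x:Y-x\in[0,kL)^n\}$ and normalized. As $k\to\infty$, this set contains any given ball with probability tending to one. Hence $\E[\xi\,|\,Y]-\E[\xi\,|\,\bar Y]\to0$ in probability, and in $L^2$ since fourth moments are bounded. So $\E\ell_0$ converges to the Bayes risk on the torus.

Combine \eqref{EQ:bayes}, \eqref{EQ:dual}, \eqref{EQ:step3} and \eqref{EQ:step4}. Letting $k\to\infty$, then $n\to\infty$, then $\eta\to0$, we get
\[
\liminf\frac{\Delta(n,M)}n\ge\E\,\Gamma_{Q,\eps'}(Z)-\frac1K\,.
\]

\smallskip
\emph{Step 6: general profiles.} Any nondecreasing $Q:\R\to[0,1]$ is the almost everywhere limit of profiles $Q_K$ as in Step~1, with $K\to\infty$. Take $\eps_K\uparrow\eps$ and a point $z$ of convergence. The functions
\[
A_K(u)=\frac1u\int_0^u\big(Q_K(z+v)-Q_K(z)\big)\,dv
\]
are nonnegative and nondecreasing. They converge, locally uniformly on $(0,\infty)$, to the corresponding function $A$ for $Q$. Choose $u_K$ that attains the infimum in $\Gamma_{Q_K,\eps_K}(z)$ within $1/K$. These points stay away from $0$. Along a subsequence on which $u_K\to u<\infty$, the values tend to $A(u)+b/u\ge\Gamma_{Q,\eps}(z)$. Along one on which $u_K\to\infty$, their lower limit is at least $\sup A\ge\Gamma_{Q,\eps}(z)$. By Fatou's lemma, $\liminf\Delta(n,M)/n\ge\E\,\Gamma_{Q,\eps}(Z)$, as required.

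\medskip
\noindent{\sc Behavior of $\Psi$.} Let $I=\int\varphi^2=1/(2\sqrt\pi)$, so that $\sqrt{2bI}=(2/\pi)^{1/4}\sqrt\eps$. Take $Q$ with $Q'=\varphi^2/I$. For fixed $z$, the function $A$ is positive and nondecreasing, and $A(u)\sim Q'(z)u/2$ as $u\to0$. Hence $\Gamma_{Q,\eps}(z)\sim\sqrt{2bQ'(z)}$ as $\eps\to0$, and Fatou's lemma gives $\Psi(\eps)\ge(1-o(1))\sqrt{2bI}$.

Conversely, fix $\gamma>0$, put $\varphi_\gamma=\max(\varphi,\gamma)$, and choose $u=u(z)=t/\varphi_\gamma(z)$ in \eqref{EQ:Psi}. By Fubini's theorem,
\[
\E\,\Gamma_{Q,\eps}(Z)\le\int dQ(y)\int_{-\infty}^y\varphi(z)\Big(1-\frac{y-z}{u(z)}\Big)_+dz+\frac{b(I+\gamma)}t\,.
\]
Since $u\le t/\gamma$ and $\log\varphi_\gamma$ is uniformly continuous, the inner integral is at most $(1+o(1))t/2$ as $t\to0$, uniformly in $y$. Take $t=\sqrt{2b(I+\gamma)}$, let $\eps\to0$ and then $\gamma\to0$. This gives the matching upper bound.

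Finally, for $Q=\1(\,\cdot>y)$ and $z<y$ we have $\Gamma_{Q,\eps}(z)=\min(1,b/(y-z))$. Letting $\eps\to\infty$ and then $y\to\infty$ shows that $\Psi(\eps)\to1$.

\subsection{Proof of Corollary~\ref{COR:dev}}

The upper bound is Theorem~\ref{TH:upper}. The function $\Psi$ is nondecreasing, so by Theorem~\ref{TH:main} there is a numerical $c_1>0$ with $\Psi(\eps)\ge2c_1\sqrt\eps$ on $(0,1]$. Put $t=\sqrt\eps\,n$. For large $n$, the proof above gives a finitely supported prior and a family with $\E G\ge c_1t$.

Let $x=16t/c_1$. By \eqref{EQ:tail} with $\alpha=1$ and $w=2\log M/x$, we have $\E(G-x)_+\le c_1t/2$ for large $n$. Hence $\E\min(G,x)\ge c_1t/2$, and $\p(G\ge c_1t/4)\ge c_1^2/64$. Together with \eqref{EQ:single}, this shows that every aggregate satisfies $\|\tilde\mu-\mu\|^2\ge\ell_*+c_1t/8$ with probability at least $c_1^2/64-o(1)$. The same then holds for some $\mu$ in the support of the prior.

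\subsection{Proof of Theorem~\ref{TH:small}}

Set $\tau=\min\{\max(1,\log M),\sqrt n/8\}$ and $d=\lfloor(n\tau/31)^{2/3}\rfloor$. For $n\ge n_0$ we have $d\ge1024$, $1\le\tau\le\sqrt d$ and $e^\tau\le3(M-1)$. It suffices to prove lower bounds of order $d$.

\medskip
\noindent{\sc One block.} Consider the model in $\R^d$. Call an atom $x$ of the prior a \emph{contender} if
\[
\p(\mu=x\,|\,Y)\ge e^{-\tau}/12\qquad\text{and}\qquad\|x-m\|^2\ge d/64\,.
\]
The set of contenders is a function of $Y$. We construct a prior under which $\mu$ is a contender with probability $P\ge\tau/(30\sqrt d)$.

Let $\imath(x,y)=\frac d2\log2-\frac12\|y-x\|^2+\frac14\|y\|^2$ be the log-likelihood ratio of $\cN(x,I_d)$ to $\cN(0,2I_d)$. If $x\sim\cN(0,I_d)$ and $Y=x+\xi$, then $\imath(x,Y)$ has mean $\frac d2\log2$ and variance $d/2$, and $v=x-Y/2$ has law $\cN(0,I_d/2)$. By Chebyshev's inequality, with probability at least $3/4$, $\imath(x,Y)$ is within $2\sqrt d$ of its mean and $\|v\|^2\ge d/4$. Cover this range by at most $5\sqrt d/\tau$ intervals of length $\tau$. For some $h>0$,
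\begin{equation}\label{EQ:pigeon}
\p\big(h-\tau\le\imath(x,Y)\le h,\ \|v\|^2\ge d/4\big)\ge\frac{3\tau}{20\sqrt d}\,.
\end{equation}

Let $N=\lceil e^h\rceil$, draw $x_1,\dots,x_N$ independently from $\cN(0,I_d)$, and use the prior $\frac12\cN(0,I_d)+\frac1{2N}\sum_i\delta_{x_i}$. With $\lambda_i=e^{\imath(x_i,Y)}/N$,
\[
\p(\mu=x_i\,|\,Y)=\frac{\lambda_i}{1+\sum_l\lambda_l}\,,\qquad m-\frac Y2=\frac{\sum_i\lambda_i(x_i-Y/2)}{1+\sum_l\lambda_l}\,.
\]
Average over the atoms. By symmetry, condition on $\mu=x_1$, and assume that the event in \eqref{EQ:pigeon} holds for $x=x_1$. Then $e^{-\tau}/2\le\lambda_1\le1$.

Tilting $\cN(0,I_d)$ by $e^{\imath(\cdot,Y)}$ gives $\cN(Y/2,I_d/2)$. So, given $(x_1,Y)$, the sums $\sum_{i>1}\lambda_i$ and $\sum_{i>1}\lambda_i|\langle x_i-Y/2,v\rangle|$ have means at most $1$ and $\|v\|$. With probability at least $1/2$ they are at most $4$ and $4\|v\|$. In that case the posterior probability of $x_1$ lies in $[e^{-\tau}/12,1/2]$ and, since $\|v\|\ge16$,
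\[
\langle x_1-m,v\rangle\ge\tfrac12\|v\|^2-4\|v\|\ge\tfrac14\|v\|^2\,.
\]
Thus $x_1$ is a contender. The prior selects an atom with probability $1/2$, so some realization of the atoms has $P\ge3\tau/(80\sqrt d)\ge\tau/(30\sqrt d)$.

\medskip
\noindent{\sc Many blocks.} Take $B=\lceil1/P\rceil\le31\sqrt d/\tau$ independent blocks. They use $Bd\le n$ coordinates, and we set the others to zero. With probability at least $1-1/e$, the mean of some block is a contender in that block.

The posterior probabilities of the contenders of all blocks have a sum with expectation $BP\le2$. This sum exceeds $8$ with probability at most $1/4$. When it does not, there are at most $96e^\tau\le288(M-1)$ contenders. List them in a fixed order and divide them into $288$ groups of size at most $M-1$. For some fixed index, the group with this index contains the true mean of a block with probability at least $(3/4-1/e)/288\ge10^{-3}$.

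The family consists of $m$ and, for each contender in that group, the vector obtained from $m$ by putting the contender in its block. Unused estimators are set equal to $m$. Then $G=\ell_0-\ell_*$ and
\begin{equation}\label{EQ:gain}
\p(G\ge d/64)\ge10^{-3}\,.
\end{equation}
The bound on $\Delta(n,M)$ follows from \eqref{EQ:bayes}.

\medskip
\noindent{\sc Deviation.} Let $\beta$ be the largest eigenvalue of $\Cov(\mu\,|\,Y)$. This matrix is block diagonal, so $\beta\le\E[\max_i\|\xi^{(i)}\|^2\,|\,Y]$, where $\xi^{(i)}$ is the noise in block $i$. Hence $\E\beta^2\le2d^2+4Bd\le9d^2$.

Suppose that the event $A=\{\|\tilde\mu-\mu\|^2\le\ell_*+\Delta\}$ has probability at least $1-\delta$ for every $\mu$. Put $a=\tilde\mu-m$ and $q=\p(A\,|\,Y)$. Since $\ell_0-\|\tilde\mu-\mu\|^2=2\langle\mu-m,a\rangle-\|a\|^2$, the Cauchy--Schwarz inequality gives
\[
\E\big[(\ell_0-\|\tilde\mu-\mu\|^2)\1_A\,\big|\,Y\big]\le2\|a\|\sqrt{\beta q(1-q)}-\|a\|^2q\le\beta(1-q)\,.
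\]
On $A$ we have $\ell_0-\|\tilde\mu-\mu\|^2\ge G-\Delta$. Taking expectations and using \eqref{EQ:gain},
\[
(10^{-3}-\delta)\frac d{64}-\Delta\le\E[\beta\1_{A^c}]\le3d\sqrt\delta\,.
\]
For a small enough numerical $\delta$, this forces $\Delta\ge cd$.

\section{Nested priors with a common threshold}\label{SEC:chain}

\subsection{Random trees}

A \emph{chain} on a torus consists of independent random elements $X_K,V_1,\dots,V_K$, where $X_K$ has a smooth positive density and $V_1$ is uniform. For $0\le j\le K$, let $p_j$ be the density of
\[
X_j=X_K+V_{j+1}+\dots+V_K\,.
\]
We call $\Psi_j=\log p_j(X_j)$ the \emph{log-likelihoods} of the chain. Note that $p_0=1$ and $\Psi_0=0$.

Consider a rooted tree of depth $K$ in which each node at depth $j-1$ has $N_j$ children. Put $R_0=0$ and $R_j=\log(N_1\cdots N_j)$. Label the edges leading to depth $j$ by independent copies of $V_j$. In formulas, a node stands for the sum of the labels on its path from the root. Choose a leaf uniformly, let $U_0,\dots,U_K$ be the nodes on its path, and observe $\bar Y=U_K+X_K$. We identify the labels on this path with $V_1,\dots,V_K$, so that $X_j=\bar Y-U_j$. Given the labeled tree, $\bar Y$ has density
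\[
p(y)=e^{-R_K}\sum_{\text{leaves }u}p_K(y-u)\,.
\]
This is a random superposition code \cite{Cov72}, and the next lemma is a random coding estimate of the usual kind. Let $\mathcal F$ be generated by the chosen path, its labels and $X_K$. When $X_K=\bar\xi$, we include $\xi$ as well.

\begin{lemma}\label{LEM:tree}
Let $S=\max_{0\le j\le K}(\Psi_j-R_j)$. For every depth $k$,
\begin{equation}\label{EQ:first}
\E\Big[e^{-R_k}\sum_{u\text{ at depth }k}p_k(\bar Y-u)\ \Big|\ \mathcal F\Big]\le(K+1)e^S\,.
\end{equation}
Moreover, $\E\exp|\log p(\bar Y)-S|\le2(K+1)$.
\end{lemma}

\begin{proof}
At most $e^{R_k-R_j}$ nodes at depth $k$ have $U_j$ as their last ancestor on the chosen path. Each is $U_j$ plus copies of $V_{j+1},\dots,V_k$ that are independent of $\mathcal F$. So each satisfies $\E[p_k(\bar Y-u)\,|\,\mathcal F]=p_j(\bar Y-U_j)=e^{\Psi_j}$. Summing over $j\le k$ proves \eqref{EQ:first}. The case $k=K$ gives $\E[p(\bar Y)e^{-S}]\le K+1$.

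Given the labeled tree and the ancestor $U_j$, the density $\tilde p$ of $\bar Y$ satisfies $\tilde p\le e^{R_j}p$. Hence
\[
\E\,\frac{e^{\Psi_j-R_j}}{p(\bar Y)}\le\E\,\frac{p_j(\bar Y-U_j)}{\tilde p(\bar Y)}=1\,.
\]
Summing over $j$ gives $\E[e^S/p(\bar Y)]\le K+1$.
\end{proof}

\subsection{The recursive construction}

\begin{lemma}\label{LEM:chain}
For all $K\ge2$ and $\eta>0$ there are $L$, $d$ and a chain on $\T^d$ with $X_K=\bar\xi$, where $\xi\sim\cN(0,I_d)$ is independent of the $V_j$, whose log-likelihoods $\psi_j$ satisfy
\[
\Var\Big(\psi_j+\frac jK\cdot\frac{\|\xi\|^2}2\Big)\le\eta d\,,\qquad0\le j\le K\,.
\]
\end{lemma}

\begin{proof}
To a variable $X=\bar\xi+T$ on $\T^d$, with $T$ independent of $\xi$, attach its log-density $\psi$ evaluated at $X$ and the numbers
\[
q=-\frac{\Cov(\psi,\|\xi\|^2)}d\,,\qquad\rho=\frac{2\Var(\psi)}{dq^2}\,.
\]
By Lemma~\ref{LEM:stein}, $0\le q\le1$. We use only variables with $q>0$. For any $\alpha\in\R$,
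\begin{equation}\label{EQ:resid}
\frac1d\Var\Big(\psi+\alpha\frac{\|\xi\|^2}2\Big)=\frac{(\rho-1)q^2+(q-\alpha)^2}2\,.
\end{equation}
Passing to independent copies on a product torus leaves $q$ and $\rho$ unchanged. We shall lower $q$ in small steps while keeping $\rho$ close to $1$. Fix $0<\gamma<1/(2K)$.

\smallskip
\emph{Start.} Take $d=1$ and $X=\bar\xi$. Then
\[
\psi-\log\big(L\varphi(\xi)\big)=\log\sum_{k\in\mathbb Z}\frac{\varphi(\xi+kL)}{\varphi(\xi)}\,.
\]
For $L\ge1$ this lies between $0$ and $C+\xi^2/2$, and it tends to $0$ as $L\to\infty$. So $q\to1$ and $\rho\to1$. Fix $L$ such that $q\ge1-\gamma$ and $\rho\le1+\gamma$.

\smallskip
\emph{One step.} For $a>0$, let $\theta=\p(Z<-a)$ and $H=(-Z-a)_+$. Since $(Z+a)_+=Z+a+H$ and $\Cov(Z,H)=-\theta$,
\[
\Var\big((Z+a)_+\big)=1-2\theta+\Var H\le(1-\theta)^2+\E H^2\,.
\]
We have $\E H^2\le2\theta/a^2$. So we can fix $a$ so large that
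\begin{equation}\label{EQ:a}
\theta<\gamma\qquad\text{and}\qquad\frac{\Var((Z+a)_+)}{(1-\theta)^2}<(1-\theta)^{-\gamma}\,.
\end{equation}

Let $X$ have parameters $(q,\rho)$. Since $q>0$, $\psi$ is not constant. Thus $\E\psi$, which is the Kullback--Leibler divergence of the law of $X$ from the uniform law, is positive. Let $\mathbf X$ consist of $B$ independent copies of $X$, and let $\Sigma$ be the sum of the corresponding copies of $\psi$. Put
\[
N=\Big\lceil\exp\big(B\,\E\psi-a\sqrt{B\Var\psi}\,\big)\Big\rceil\,.
\]
Let $T'$ be uniform on $N$ points drawn independently and uniformly from $\T^{Bd}$, and let $X'=\mathbf X+T'$. Let $\psi'$ be the log-density of $X'$ given these points, evaluated at $X'$. Lemma~\ref{LEM:tree}, for a tree of depth one, gives
\[
\E\big(\psi'-(\Sigma-\log N)_+\big)^2\le8\,.
\]
Fix points for which this bound holds conditionally. Fixing them does not affect the joint law of $\Sigma$ and the noise.

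Let $B\to\infty$. The central limit theorem applies jointly to $\Sigma$ and the squared norm of the noise, with convergence of second moments. Hence $\psi'/\sqrt{B\Var\psi}$ converges to $(Z+a)_+$, where $Z$ is the limit of the standardized $\Sigma$. If $Z'$ is jointly Gaussian with $Z$, then $\Cov((Z+a)_+,Z')=(1-\theta)\Cov(Z,Z')$. The parameters of $X'$ therefore satisfy
\[
q'\to(1-\theta)q\,,\qquad\rho'\to\rho\,\frac{\Var((Z+a)_+)}{(1-\theta)^2}\,.
\]
By \eqref{EQ:a}, we can fix a finite $B$ such that
\begin{equation}\label{EQ:step}
(1-2\theta)q\le q'\le(1-\theta/2)q\,,\qquad\rho'\le\rho\,(q/q')^\gamma\,.
\end{equation}

\smallskip
\emph{Iteration.} Repeat this step until $q\le1/K$ for the first time. At each step, replace all the earlier variables, jointly, by $B$ independent copies. After finitely many steps we have variables $X^{(0)}=\bar\xi,X^{(1)},\dots$ on a common torus, each obtained from the previous one by adding an independent shift. By \eqref{EQ:step}, their parameters satisfy
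\[
q_s\ge\frac1{2K}\,,\qquad\rho_s\le(1+\gamma)(2K)^\gamma\,.
\]
Let $X_K=X^{(0)}$. For $1\le j<K$, let $X_j$ be the first $X^{(s)}$ with $q_s\le j/K$. For every $j\in[K]$, the parameter $q$ of $X_j$ is then within $2\gamma$ of $j/K$. For $j\ge2$, let $V_j$ be the sum of the shifts between $X_j$ and $X_{j-1}$, and let $V_1$ be uniform and independent. This is a chain. By \eqref{EQ:resid}, the variances in the statement are at most
\[
\frac d2\big((1+\gamma)(2K)^\gamma-1+4\gamma^2\big)\,,
\]
which is less than $\eta d$ for small $\gamma$.
\end{proof}

The map $\psi\mapsto(\Sigma-\log N)_+$ has the form of the Derrida--Retaux recursion \cite{DerRet14}. The point of the proof is that truncating far in the tail lowers $q$ by a fraction $\theta$ and raises $\rho$ by a fraction that is only $o(\theta)$.

\section{Technical lemmas}

\subsection{From Bayes bounds to uniform bounds}

The following is a form of the classical minimax theorem of decision theory.

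\begin{lemma}\label{LEM:minimax}
Let $x\ge0$ and $v:\R^n\to[0,\infty)$. For each $\mu$, let $f_\mu$ be a Borel function with $0\le f_\mu(y)\le\|y-\mu\|^2+x$. For an estimator $a$, put
\[
\mathcal R(a,\mu)=\E_\mu\big(\|a(Y)-\mu\|^2-f_\mu(Y)\big)_+-v(\mu)\,.
\]
Suppose that for every finitely supported prior $\pi$, some bounded estimator has $\int\mathcal R(a,\mu)\,d\pi\le0$. Then some estimator has $\mathcal R(a,\mu)\le0$ for all $\mu$.
\end{lemma}

\begin{proof}
For a finite set $A\subset\R^n$ containing $0$ and $\gamma>0$, let $\mathcal C(A,\gamma)$ be the set of $a\in L^2(\cN(0,I_n);\R^n)$ with $\mathcal R(a,\mu)\le\gamma$ for all $\mu\in A$. Since $\mathcal R$ is convex in $a$, the vectors of $\R^A$ that dominate $\mathcal R(a,\cdot)$ for some bounded $a$ form a convex set. If $\mathcal C(A,\gamma)$ were empty, a separating hyperplane would give a prior on $A$ that contradicts the assumption.

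The set $\mathcal C(A,\gamma)$ is convex, and it is bounded because $0\in A$. It is closed by Fatou's lemma, since the laws $\cN(\mu,I_n)$ are equivalent. So these sets are weakly compact and have the finite intersection property. Any element of their intersection will do.
\end{proof}

\subsection{An identity for the Bayes risk}

\begin{lemma}\label{LEM:stein}
Let $\xi\sim\cN(0,I_d)$ be independent of $T$. Let $X=T+\xi$ in $\R^d$ with $T$ bounded, or $X=T+\bar\xi$ in $\T^d$, and let $p$ be the density of $X$. Then $\E[\xi\,|\,X]=-\nabla\log p(X)$ and
\[
\E\big\|\xi-\E[\xi\,|\,X]\big\|^2=d+\E\big[(\|\xi\|^2-d)\log p(X)\big]\,.
\]
\end{lemma}

\begin{proof}
The first claim is Tweedie's formula, obtained by differentiating under the integral. It shows that the left-hand side equals $d-\E\|\nabla\log p(X)\|^2$. Two Gaussian integrations by parts, followed by one against $p$, give
\[
\E\big[(\|\xi\|^2-d)\log p(X)\big]=\sum_i\E\,\partial_i^2\log p(X)=-\E\|\nabla\log p(X)\|^2\,.\qedhere
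\]
\end{proof}

\subsection{Competing with the best risk}

This lemma is used only for the comparison in Section~\ref{SEC:small}.

\begin{lemma}\label{LEM:risk}
Any $M$ estimators have an aggregate that satisfies \eqref{EQ:risk} for all $\mu$, with $\Delta=\sqrt{2n}\,(\log(M+1)+2)$.
\end{lemma}

\begin{proof}
Add $Y$ to the family, fix a finitely supported prior, and let $J=J(\mu)$ be the index of the smallest risk. Let $\omega$ be the posterior probability of the realized value of $J$. Apply Lemma~\ref{LEM:stein} with and without conditioning on $J$, which is independent of $\xi$. This gives
\[
\E\ell_0-\E\big\|\mu-\E[\mu\,|\,Y,J]\big\|^2=\E\big[(\|\xi\|^2-n)\log(1/\omega)\big]\,.
\]
Since $\p(\omega\le t)\le(M+1)t$, the $L^2$ norm of $\log(1/\omega)$ is at most $\log(M+1)+2$. The right-hand side is thus at most $\Delta$, and $\E\ell_0\le\E\|\hat\mu_J-\mu\|^2+\Delta$. Apply Lemma~\ref{LEM:minimax} with $f_\mu=0$ and $v(\mu)$ equal to the smallest risk plus $\Delta$.
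\end{proof}

\end{document}
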